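\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{The large-sample limit of particle Gibbs\\ and its optimal number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The particle Gibbs sampler estimates the parameter of a hidden Markov model by alternating parameter updates with conditional Sequential Monte Carlo updates of the hidden path. The path update is known to be stable when the number of particles $N$ grows linearly with the number of observations $n$. For strongly mixing models we identify the limit of the whole sampler in this regime. We prove a central limit theorem for averages of the rescaled parameter, with covariance
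\[
I^{-1}+2\,\frac{e^{\lambda}-1}{\lambda}\,I^{-1}KI^{-1}.
\]
Here $I$ and $K$ are the observed and the missing information, and $e^{-\lambda}$ is the fraction of iterations which renew the entire path. This determines the asymptotically optimal choice among all sequences $N=N_n$. The optimal renewal fraction depends only on a ratio of missing to observed information, and increases to $0.203$ as this ratio grows. When $N\to\infty$ with $N=o(n)$, we identify the distribution which the sampler reports before it has mixed. It is a randomly shifted Gaussian whose precision decreases to the correct value linearly in the logarithm of the run length.
\end{abstract}

\section{Introduction}

Bayesian inference for the static parameter of a hidden Markov model (HMM) is usually carried out by Markov chain Monte Carlo (MCMC). When the likelihood cannot be computed, the particle MCMC methods of \cite{ADH} are a standard choice. Particle Metropolis--Hastings replaces the likelihood by a Sequential Monte Carlo (SMC) estimate. Particle Gibbs (PG) draws the parameter given the hidden path, and then updates the path by conditional SMC (cSMC), a particle filter in which one particle is forced to follow the current path.

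With $N$ particles and $n$ observations, an iteration of either method costs of order $nN$. More particles give better mixing but fewer iterations. For particle Metropolis--Hastings this trade-off is well understood. Tuning rules were derived in \cite{Pitt,DPDK,STRR} under the assumption that the log-likelihood error is Gaussian. The assumption is supported by the limit theorem of \cite{BDD}, and \cite{Schmon} obtained a large-sample limit of the chain itself.

For PG the theory consists mainly of bounds. Uniform ergodicity of cSMC was proved in \cite{CS}. The minorization conditions of \cite{ALV,LDM} show that $N$ proportional to $n$ suffices under strong mixing, and \cite{DKP} expand the kernel in powers of $1/N$. Kuhlenschmidt and Singh \cite{KS} ask whether the results on choosing $N$ for particle Metropolis--Hastings have counterparts for PG. They treat cSMC as a perturbed particle filter, and use telescopic decompositions to obtain an $O(n/N)$ error bound and a central limit theorem for a single sweep with $n$ fixed. For the parameter chain, \cite{ALV} bound the asymptotic variance in terms of that of the ideal Gibbs sampler and a minorization constant. These bounds involve the worst reference path, and they do not determine the efficiency of PG or the best $N$. Recently \cite{YCS} have argued, for a variant of PG and under a simplifying assumption on the weights, that the initial state should be updated with probability about $e^{-1}$.

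Two other lines of work are relevant. The ideal Gibbs sampler has a Gaussian autoregressive large-sample limit, whose rate is the fraction of missing information \cite{SR,Kam}; see also \cite{AZ}. Ancestral lines in a particle filter merge on a time scale of order $N$ \cite{KJJS}. When $N$ is proportional to $n$, both effects are present in the limit of PG.

\subsection{Contributions}

We answer the question of \cite{KS} for strongly mixing HMMs with general proposals. The data need only be stationary and ergodic, so the model may be misspecified. Three quantities matter: the observed information $I$, the missing information $K$, and a number $v\ge1$ which measures the quality of the proposals.

\begin{enumerate}
\item If $vn/N\to\lambda<\infty$, PG converges to an explicit Markov chain whose state is a Gaussian vector together with a Brownian path (Theorem \ref{thm:limit}).
\item Averages along the chain satisfy a central limit theorem for all run lengths which diverge subexponentially in $n$, and their variances converge (Theorem \ref{thm:clt}). For a scalar parameter the limiting integrated autocorrelation time is
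\[
1+2r\,\frac{e^\lambda-1}{\lambda},\qquad r=K/I .
\]
\item For a given computing budget, a sequence $N_n$ is asymptotically optimal if and only if $vn/N_n$ converges to the root of $e^\lambda-2(e^\lambda-1)/\lambda=1/(2r)$ (Theorem \ref{thm:opt}). Renewing the whole path in $20.3\%$ of the iterations is within $1.2\%$ of optimal whenever $r\ge1$.
\item If $N\to\infty$ and $N=o(n)$, a run of length $\exp(\alpha vn/N)$ with $0<\alpha<1$ reports the covariance $(I+(1-\alpha)K)^{-1}$ in place of $I^{-1}$, around a random centre (Theorem \ref{thm:few}).
\end{enumerate}

The main tool is a two-sided estimate of the cSMC kernel. Its proof combines the doubly conditional particle system of \cite{ALV} with the perturbation viewpoint of \cite{KS}.

Section \ref{sec:def} describes the model and the algorithms. Section \ref{sec:target} studies the target distribution and Section \ref{sec:kernel} the cSMC kernel. Sections \ref{sec:limit}--\ref{sec:few} prove the four results in order. Section \ref{sec:disc} compares them with the literature.

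\section{Definitions and notation}\label{sec:def}

Let $\X$ be a standard Borel space with a probability measure $\nu$. All densities of hidden states are with respect to $\nu$. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior and has a continuous positive prior density $\varpi$. The HMM has initial density $q_0^\theta(x)$, transition density $q^\theta(x,x')$ and observation density $g^\theta(x,y)$. Given observations $Y_{0:n}$, put
\[
\ell_0=\log\{q_0^\theta(x_0)g^\theta(x_0,Y_0)\},\qquad
\ell_k=\log\{q^\theta(x_{k-1},x_k)g^\theta(x_k,Y_k)\}\quad(k\ge1).
\]
The log-likelihood $L_n$, the smoothing distribution $\pi^\theta$ of $x=x_{0:n}$ and the joint posterior $\Pi$ are determined by
\[
\pi^\theta(dx)=\exp\Big(\sum_{k=0}^n\ell_k-L_n(\theta)\Big)\nu^{\otimes(n+1)}(dx),\qquad
\Pi(d\theta,dx)\propto\varpi(\theta)e^{L_n(\theta)}\,d\theta\,\pi^\theta(dx).
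\]
We often omit $\theta$. Derivatives are with respect to $\theta$, and conditioning on $x_{0:-1}$ means no conditioning.

Particles are proposed from $M_0=q_0^\theta$ and from transition densities $M_k=M^\theta(x_{k-1},x_k,Y_k)$. The bootstrap filter has $M^\theta=q^\theta$. The potentials are $G_k=e^{\ell_k}/M_k$. For $i\le j$ define
\[
Q_{i,j}\varphi(x_{0:i})=\int\varphi(x_{0:j})\prod_{p=i}^{j-1}G_pM_{p+1}\,\nu(dx_{p+1}),\qquad
\Phi_{i,j}(\mu)(\varphi)=\frac{\mu(Q_{i,j}\varphi)}{\mu(Q_{i,j}1)},
\]
and let $\eta_0=M_0\nu$ and $\eta_k=\Phi_{0,k}(\eta_0)$. Set
\[
h_k=\frac{Q_{k,n}G_n}{\eta_k(Q_{k,n}G_n)},\qquad v_k=\pi(h_k)=\eta_k(h_k^2)\ge1 .
\]
Thus $h_k$ is the density with respect to $\eta_k$ of the law of $x_{0:k}$ under $\pi$, and $v_k-1$ is the corresponding $\chi^2$-divergence.

\begin{algorithm}[cSMC with $N\ge2$ particles and reference path $x$]\label{alg:csmc}
\mbox{}
\begin{itemize}
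\item For $k=0,\dots,n$, set $\xi_k^1=x_{0:k}$ and draw the paths $\xi_k^2,\dots,\xi_k^N$ independently as follows. If $k=0$, sample from $M_0$. Otherwise select a parent $\xi_{k-1}^i$, $1\le i\le N$, with probability proportional to $G_{k-1}(\xi_{k-1}^i)$ and extend it using $M_k$.
\item Return $X'=\xi_n^i$ with probability proportional to $G_n(\xi_n^i)$.
\end{itemize}
\end{algorithm}

Write $\eta_k^N=N^{-1}\sum_i\delta_{\xi_k^i}$. The unconditioned particles at time $k$ are sampled from $\mu_k=\Phi_{k-1,k}(\eta_{k-1}^N)$, where $\mu_0=\eta_0$. The \emph{branching time} $\kappa$ is the last time at which the ancestor of $X'$ has index $1$, so that $X'_{0:\kappa}=x_{0:\kappa}$. If there is no such time, we set $\kappa=-1$ and say that the path is \emph{renewed}.

Let $P^\theta$ be the Markov kernel from $x$ to $X'$. It is reversible with respect to $\pi^\theta$ and is a positive operator on $L^2(\pi^\theta)$ \cite[Theorem 1(a)]{ALV}.

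\begin{algorithm}[PG]\label{alg:pg}
Start from $(\theta^{(0)},X^{(0)})\sim\Pi$. For $l\ge0$:
\begin{itemize}
\item Path step: draw $X^{(l+1)}\sim P^{\theta^{(l)}}(X^{(l)},\cdot)$.
\item Parameter step: draw $\theta^{(l+1)}\sim\Pi(d\theta\mid X^{(l+1)})$.
\end{itemize}
\end{algorithm}

Both steps preserve $\Pi$. The paths form a Markov chain with operator $TF(x)=\int\Pi(d\theta\mid x)P^\theta F(x)$. It is self-adjoint and positive, because $\langle F,TF'\rangle=\int\Pi(d\theta)\,\pi^\theta(F\,P^\theta F')$. Inner products and $L^p$ norms refer to $\Pi$.

We make the following assumptions.
\begin{itemize}
\item[(A1)] The functions $\log q_0^\theta$, $\log q^\theta$, $\log g^\theta$ and $\log M^\theta$ are three times continuously differentiable in $\theta$. They and these derivatives are bounded uniformly in all arguments.
\item[(A2)] The sequence $(Y_k)$ is stationary and ergodic.
\end{itemize}
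Boundedness of the functions themselves is the usual strong mixing condition, as in \cite{KLSV}. One may first divide $g^\theta$ by any function of $y$, so Student observation noise on a compact state space is allowed. A third assumption, identifiability, is stated after Lemma \ref{lem:erg}.

Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$, $N$, $\theta$, time indices or paths.

\section{Gaussian approximation of the target}\label{sec:target}

This section does not involve particles. Its forgetting arguments are of the kind used in likelihood theory for HMMs \cite{DMR}.

A function is \emph{local at $k$} if it depends only on $(x_{k-1},x_k)$, or on $x_0$ when $k=0$. An \emph{additive functional of length $p$} is a sum of uniformly bounded local functions at $p$ distinct times. A law on consecutive coordinates is \emph{regular} if its density is proportional to the exponential of an additive functional. By (A1), $\pi$ and $\eta_k$ are regular. Also $\sup Q_{i,j}1\le C\inf Q_{i,j}1$, and $h_k$ is local at $k$ with $c\le h_k\le C$.

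\begin{lemma}\label{lem:mix}
A regular law has the following properties.
\begin{itemize}
\item[(a)] It remains regular after conditioning on an initial or a final segment. If $\varphi$ depends only on $x_{j:n}$ and $i\le j$, then $\osc\E(\varphi\mid x_{0:i})\le\rho^{j-i}\osc\varphi$. The same holds with time reversed.
\item[(b)] Covariances and third joint cumulants of additive functionals are $O(p)$ if one of them has length $p$. If $A$ has length $p$ and $|t|\le1$, then
\begin{equation}\label{eq:mgf}
\log\E e^{tA}=t\,\E A+\tfrac12t^2\Var A+O(p|t|^3).
\end{equation}
\item[(c)] For additive functionals over times $j>k$, conditioning on $x_{0:k}$ changes means and covariances by $O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The statement about conditioning follows from the form of the density. The coordinates form a Markov chain in either direction. Each coordinate appears in only two factors of the density, so the transition densities lie between two positive constants. Doeblin's contraction gives the rest of (a).

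Hence local functions at times $i\le j$ have covariance $O(\rho^{j-i})$. At times $i\le j\le l$ their third cumulant is $O(\rho^{(l-i)/2})$, as is seen by splitting the centred product at the larger gap. Summation gives the first part of (b). The third derivative of $\log\E e^{tA}$ is a third cumulant under the tilted law, which is regular. This gives \eqref{eq:mgf}.

For (c), the mean at time $j$ changes by $O(\rho^{j-k})$. The covariance at times $k<i\le j$ changes by at most $C\min(\rho^{i-k},\rho^{j-i})\le C\rho^{(j-k)/2}$. Both bounds are summable.
\end{proof}

We will repeatedly use that, for bounded $F$ not depending on $\theta$,
\begin{equation}\label{eq:deriv}
\nabla\pi^\theta(F\mid x_{0:k})=\Cov_{\pi^\theta}\Big(F,\sum_{j>k}\nabla\ell_j\,\Big|\,x_{0:k}\Big).
\end{equation}

\begin{lemma}\label{lem:erg}
There are deterministic continuous functions $L,v,J,K$ on $\Theta$ such that almost surely, uniformly in $\theta$ and $s\in[0,1]$,
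\begin{gather*}
\frac{L_n(\theta)}n\to L(\theta),\qquad \frac1n\sum_{k\le sn}v_k\to s\,v(\theta),\\
-\frac1n\sum_{k\le n}\pi(\nabla^2\ell_k)\to J(\theta),\qquad
\frac1n\Cov_\pi\Big(\sum_{k\le sn}\nabla\ell_k\Big)\to sK(\theta).
\end{gather*}
\end{lemma}

\begin{proof}
We have $L_n=\sum_k\log\eta_k(G_k)$. In the last expression, lags exceeding $p$ contribute $O(\rho^p)$. It therefore suffices to treat averages over $k$ of
\[
\log\eta_k(G_k),\qquad v_k,\qquad \pi(\nabla^2\ell_k),\qquad \Cov_\pi(\nabla\ell_k,\nabla\ell_{k+j})
\]
for fixed $j$. Each is a Lipschitz function, in total variation, of marginals of $\eta_k$ and $\pi$ near time $k$. For $v_k$, note that it is the integral of $p_1^2/p_2$, where $p_1,p_2\in[c,C]$ are the densities of $(x_{k-1},x_k)$ under $\pi$ and $\eta_k$.

Condition on fixed values of $x_{k-w}$ and, for $\pi$, of $x_{k+j+w}$. By Lemma \ref{lem:mix}(a) this changes these marginals by $O(\rho^w)$. So, apart from $O(w+j)$ boundary terms, each summand is within $C\rho^w$ of a fixed bounded function of $(\theta,Y_{k-w:k+j+w})$. That function is Lipschitz in $\theta$, uniformly in the observations. Apply Birkhoff's theorem on a countable dense subset of $\Theta$, use equicontinuity, and let $w\to\infty$. Uniformity in $s$ follows because the summands are bounded.
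\end{proof}

Louis' identity \cite{Louis}, $\nabla^2L_n=\pi(\sum_k\nabla^2\ell_k)+\Cov_\pi(\sum_k\nabla\ell_k)$, shows that $-\nabla^2L_n/n\to J(\theta)-K(\theta)$ uniformly.
\begin{itemize}
\item[(A3)] $L$ has a unique maximizer $\theta_*$, which is interior to $\Theta$, and $I=J(\theta_*)-K(\theta_*)$ is positive definite.
\end{itemize}

From now on (A1)--(A3) hold, and we fix an observation sequence for which Lemma \ref{lem:erg} holds. Probabilities refer to the posterior and the algorithm, and limits are as $n\to\infty$. Write $v,J,K$ for the values at $\theta_*$, and put
\[
I_s=I+sK,\qquad 0\le s\le1,
\]
so that $I_1=J$. Let $\hat\theta$ maximize $L_n$. The rescaled parameter and the score process of the path are
\[
U=\sqrt n(\theta-\hat\theta),\qquad
B_n(s)=\frac1{\sqrt n}\sum_{1\le k\le sn}\big\{\nabla\ell_k(\hat\theta)-\pi^{\hat\theta}(\nabla\ell_k(\hat\theta))\big\}.
\]
Note that $B_n$ is a function of the path alone. A \emph{step function} is a finite combination of indicators of intervals $(s,t]\subset(0,1]$ with coefficients in $\mathbb R^d$.

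\begin{lemma}\label{lem:gauss}
\mbox{}
\begin{itemize}
\item[(a)] For large $n$, $-\nabla^2L_n\ge cn$ on a fixed ball $V$ around $\theta_*$, and $\Pi(|\theta-\theta_*|>\delta)\le e^{-c_\delta n}$ for each $\delta>0$. Under $\Pi$ every moment of $U$ is bounded in $n$, and
\begin{equation}\label{eq:incr}
\E|B_n(t)-B_n(s)|^2\le C(|t-s|+1/n).
\end{equation}
\item[(b)] Let $\phi$ be a step function, $\theta=\hat\theta+u/\sqrt n$ and $s=\max(k,0)/n$. Uniformly in $-1\le k\le n$, in $x_{0:k}$ and in bounded $u$,
\[
\pi^\theta\big(e^{i\int_0^1\phi\cdot dB_n}\mid x_{0:k}\big)
=\exp\Big(i\int_0^s\phi\cdot dB_n+iu^\top K\int_s^1\phi-\frac12\int_s^1\phi^\top K\phi\Big)+o(1).
\]
\item[(c)] Let $k/n\to s$. Under $\Pi$, the ratio of the density of $U$ given $X_{0:k}$ to the density of $\mathcal N(I_s^{-1}B_n(s),I_s^{-1})$ tends to $1$ in probability, uniformly on compact sets. The total variation distance between these laws tends to $0$ in probability.
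\end{itemize}
\end{lemma}

\begin{proof}
(a) Uniform convergence and (A3) give $\hat\theta\to\theta_*$ and the Hessian bound. They also give $L_n(\theta)\le L_n(\hat\theta)-cn|\theta-\hat\theta|^2$ on all of $\Theta$. Since $\nabla^2L_n=O(n)$, we have $\int\varpi e^{L_n}\ge cn^{-d/2}e^{L_n(\hat\theta)}$. So the density of $U$ is at most $Ce^{-c|u|^2}$, which gives the tail and moment bounds.

If $A$ is an additive functional of length $p$, then $\Var_{\pi^\theta}A\le Cp$, and $|\pi^\theta(A)-\pi^{\hat\theta}(A)|\le Cp|U|/\sqrt n$ by \eqref{eq:deriv}. Hence
\begin{equation}\label{eq:add}
\|A-\pi^{\hat\theta}(A)\|_2^2\le Cp ,
\end{equation}
which contains \eqref{eq:incr}.

(b) It suffices to consider sequences along which $s$ and $u$ converge. Let $A=\int_s^1\phi\cdot dB_n$. By Lemma \ref{lem:mix}(c), the conditioning changes its mean and variance by $O(n^{-1/2})$. Taylor's formula in $\theta$, with \eqref{eq:deriv} and Lemma \ref{lem:mix}(b), gives
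\[
\pi^\theta(A)=\Cov_{\pi^{\hat\theta}}\big(A,u\cdot B_n(1)\big)+O(n^{-1/2}),\qquad
\Var_{\pi^\theta}A=\Var_{\pi^{\hat\theta}}A+O(n^{-1/2}).
\]
Under $\pi^{\hat\theta}$, increments of $B_n$ over disjoint intervals have covariance $O(1/n)$. So by Lemma \ref{lem:erg} the two expressions converge to $u^\top K\int_s^1\phi$ and $\int_s^1\phi^\top K\phi$. By \eqref{eq:mgf}, the conditional moment generating function of $A$ converges to the Gaussian one. So does its characteristic function.

(c) The conditional density of $\theta$ is proportional to $\varpi e^{L_{n,k}}$, where
\[
L_{n,k}(\theta)=\log\int e^{\sum_j\ell_j}\prod_{j>k}\nu(dx_j).
\]
The third derivatives of $L_{n,k}$ are $O(n)$ by Lemma \ref{lem:mix}(b). At $\hat\theta$, Lemma \ref{lem:mix}(c) and $\nabla L_n(\hat\theta)=0$ give
\begin{align*}
\nabla L_{n,k}&=\sqrt n\,B_n(\max(k,0)/n)+O(1),\\
\nabla^2L_{n,k}&=\sum_{j\le k}\nabla^2\ell_j+\sum_{j>k}\pi(\nabla^2\ell_j)+\Cov_\pi\Big(\sum_{j>k}\nabla\ell_j\Big)+O(1).
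\end{align*}
By \eqref{eq:add} and Lemma \ref{lem:erg}, $\nabla^2L_{n,k}(\hat\theta)/n\to-J+(1-s)K=-I_s$ in probability. Using also \eqref{eq:incr}, the ratio of densities is therefore $c_n(X)(1+o_{\PP}(1))$ on every compact set, where $c_n(X)$ does not depend on $u$. Since $U$ and $B_n(s)$ are tight, both laws give small expected mass to the complement of a large ball. Hence $c_n(X)\to1$ in probability, and both assertions follow.
\end{proof}

Take $k=-1$ in (b) and (c). This shows that under $\Pi$ the finite-dimensional distributions of $(U,B_n)$ converge to those of
\begin{equation}\label{eq:stat}
\sU\sim\mathcal N(0,I^{-1}),\qquad \sB(s)=sK\sU+W(s),
\end{equation}
where $W$ is an independent Brownian motion with covariance matrix $K$. In particular,
\begin{equation}\label{eq:centre}
I_s^{-1}B_n(s)\overset{d}{\to}\mathcal N(0,I^{-1}-I_s^{-1}).
\end{equation}

\section{Telescopic decomposition of the cSMC kernel}\label{sec:kernel}

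In this section $\theta$ is fixed. For $-1\le k\le n$ define
\[
\Lambda_k=\frac1N\sum_{j=k+1}^nv_j,\qquad D_k(x)=\frac1N\sum_{j=k+1}^n\{h_j(x)-v_j\},
\]
and put $p_{-1}=e^{-\Lambda_{-1}}$ and $p_k(x)=N^{-1}h_k(x)e^{-\Lambda_k}$ for $k\ge0$. We regard $\pi(dx'\mid x_{0:k})$ as a law on whole paths which agree with $x$ up to time $k$.

\begin{theorem}\label{thm:kernel}
For all $n\ge1$, $N\ge2$, $-1\le k\le n$ and every reference path $x$,
\[
\PP_x(\kappa=k,\,X'\in dx')=p_k(x)\exp\{-D_k(x)-D_k(x')+\epsilon_k(x,x')\}\,\pi(dx'\mid x_{0:k}),
\]
where $|\epsilon_k(x,x')|\le C(N^{-1/2}+nN^{-3/2})$.
\end{theorem}

\begin{proof}
\emph{Step 1: two fixed paths.} Let $\E'$ refer to the particle system in which particle $1$ follows $x$, particle $2$ equals $x'_{0:j}$ at each time $j>k$, and the other particles are drawn as in Algorithm \ref{alg:csmc}. Let $(\F_j)$ be its filtration, with $\F_{-1}$ trivial.

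Suppose $k\ge0$. On $\{\kappa=k\}$ there are $(N-1)^{n-k}$ possible index sequences for the ancestors of the output, and by exchangeability they contribute equally. At each time $j=k,\dots,n$ the prescribed ancestor is selected with probability $G_j(x')/(N\eta_j^N(G_j))$. The state $x'_j$, $j>k$, is proposed with density $M_j$. Integrating out the other particles gives
\[
\PP_x(\kappa=k,X'\in dx')=(N-1)^{n-k}\,\E'\Big[\prod_{j=k}^n\frac{G_j(x')}{N\eta_j^N(G_j)}\Big]\prod_{j>k}M_j(x')\,\nu(dx'_j).
\]
The definition of $h_j$ gives
\begin{gather*}
h_k(x)\,\pi(dx'\mid x_{0:k})=\prod_{j=k}^n\frac{G_j(x')}{\eta_j(G_j)}\prod_{j>k}M_j(x')\,\nu(dx'_j),\\
\frac{\eta_j(G_j)}{\eta_j^N(G_j)}=\frac{\mu_{j+1}(h_{j+1})}{\eta_j^N(h_j)},
\end{gather*}
with the convention $\mu_{n+1}(h_{n+1})=1$. Therefore
\begin{equation}\label{eq:two}
\PP_x(\kappa=k,X'\in dx')=\frac{h_k(x)}N\,\E'\Big[\frac1{\eta_k^N(h_k)}\prod_{j>k}R_j\Big]\pi(dx'\mid x_{0:k}),
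\end{equation}
where $R_j=(1-1/N)\,\mu_j(h_j)/\eta_j^N(h_j)$. For $k=-1$ the same calculation, with $\mu_0(h_0)=1$, gives \eqref{eq:two} without the factors $h_k(x)/N$ and $1/\eta_k^N(h_k)$. In that case terms involving $\eta_k^N$ are omitted below.

\emph{Step 2: one selection step.} For $j>k$ put $e_j=\eta_j^N(h_j)/\mu_j(h_j)-1$. Given $\F_{j-1}$, two particles are fixed and $N-2$ are independent with law $\mu_j$. Hence
\begin{align*}
\E'(e_j\mid\F_{j-1})&=\frac1N\Big(\frac{h_j(x)+h_j(x')}{\mu_j(h_j)}-2\Big),\\
\E'(e_j^2\mid\F_{j-1})&=\frac1N\Big(\frac{\mu_j(h_j^2)}{\mu_j(h_j)^2}-1\Big)+O(N^{-2}),
\end{align*}
and $\E'(|e_j|^3\mid\F_{j-1})=O(N^{-3/2})$. Since $c\le1+e_j\le C$, we have $(1+e_j)^{-1}=1-e_j+e_j^2+O(|e_j|^3)$. With $d_j=|\mu_j(h_j)-1|+|\mu_j(h_j^2)-v_j|$ it follows that
\[
\log\E'(R_j\mid\F_{j-1})=-\frac{h_j(x)+h_j(x')-v_j}N+O\Big(\frac{d_j}N+N^{-3/2}\Big).
\]

Let $\tilde\E$ be expectation after the change of measure with density $\prod_{j>k}R_j/\E'(R_j\mid\F_{j-1})$. The expectation in \eqref{eq:two} equals
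\begin{equation}\label{eq:tilt}
\exp\{-\Lambda_k-D_k(x)-D_k(x')+O(nN^{-3/2})\}\;\tilde\E e^{O(Z)},
\end{equation}
where $Z=|\eta_k^N(h_k)-1|+N^{-1}\sum_{j>k}d_j$.

\emph{Step 3: accumulation of errors.} Let $\varphi$ be bounded and local at $j$. We use the telescopic decomposition of \cite{DM}, applied to a system with fixed particles as in \cite{KS}:
\[
\eta_j^N(\varphi)-\eta_j(\varphi)=\sum_{i=0}^j\Delta_{i,j},\qquad
\mu_j(\varphi)-\eta_j(\varphi)=\sum_{i=0}^{j-1}\Delta_{i,j},
\]
where $\Delta_{i,j}=\Phi_{i,j}(\eta_i^N)(\varphi)-\Phi_{i,j}(\mu_i)(\varphi)$. We can write
\[
\Delta_{i,j}=\frac{\eta_i^N(\psi)}{\eta_i^N(Q_{i,j}1)},\qquad
\psi=Q_{i,j}1\cdot\{\eta_j(\varphi\mid x_{0:i})-\Phi_{i,j}(\mu_i)(\varphi)\}.
\]
The function $\psi$ is determined by $\F_{i-1}$ and satisfies $\mu_i(\psi)=0$. By Lemma \ref{lem:mix}(a), $|\psi|\le C\rho^{j-i}\inf Q_{i,j}1$. At most two particles are fixed, so
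\[
|\Delta_{i,j}|\le C\rho^{j-i},\qquad \E'(|\Delta_{i,j}|\mid\F_{i-1})\le C\rho^{j-i}N^{-1/2}.
\]

Apply this to $\varphi=h_j$ and $\varphi=h_j^2$, and collect the terms with the same $i$. We obtain $Z\le\sum_{i=0}^nZ_i$, where $Z_i$ is $\F_i$-measurable, $0\le Z_i\le C$ and
\[
\E'(Z_i\mid\F_{i-1})\le CN^{-1/2}\big(N^{-1}+\rho^{k-i}1_{\{i\le k\}}\big).
\]
Each factor in the change of measure is bounded and has conditional mean one. The same estimate therefore holds under $\tilde\E$. For fixed $t>0$ we have $e^{tZ_i}\le1+C_tZ_i$, and successive conditioning gives
\[
\tilde\E e^{tZ}\le\exp\{C_t(N^{-1/2}+nN^{-3/2})\}.
\]
Finally $\tilde\E e^{-tZ}\ge1/\tilde\E e^{tZ}$ by Jensen's inequality. Inserting both bounds in \eqref{eq:tilt} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:kernel}
Let the reference path $X$ have law $\pi$.
\begin{itemize}
\item[(a)] If $n/N$ is bounded then, with constants depending on the bound, $P^\theta(x,\cdot)\ge c\pi$ for all $x$, and
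\[
\E\sum_{k=-1}^n\big\|\PP_X(\kappa=k,X'\in\cdot)-p_k(X)\pi(\cdot\mid X_{0:k})\big\|_{\rm TV}\le CN^{-1/2}.
\]
\item[(b)] For all $n,N,k$,
\[
\PP(\kappa\le k)\le Ce^{-\Lambda_k+CnN^{-3/2}},\qquad \PP(\kappa\le n/2)\le Ce^{-cn/N}.
\]
\item[(c)] If $N\le k\le n$ and $|F|\le1$, then
\[
\E\Var(F\mid X_{0:k})\le Ce^{\Lambda_k+CnN^{-3/2}+2\sqrt{n/N}}\,\E\{F(X')-F(X)\}^2+C/N.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Under $\pi(dx)\pi(dx'\mid x_{0:j})$ both paths have law $\pi$. By Lemma \ref{lem:mix}(b), $\pi(D_j^2)\le Cn/N^2$ and $\pi(e^{-2D_j})\le e^{Cn/N^2}$.

(a) Here $\Lambda_k$, $D_k$ and $\epsilon_k$ are bounded, so the term $k=-1$ gives the minorization. The exponential in Theorem \ref{thm:kernel} differs from $1$ by at most $C(|D_k(x)|+|D_k(x')|+N^{-1/2})$. Integrate, and use $\sum_k\sup p_k\le C$.

(b) By Cauchy--Schwarz, $\PP(\kappa=j)\le Ce^{CnN^{-3/2}}\sup p_j$. Sum over $j\le k$, using $\Lambda_j\ge\Lambda_k+(k-j)/N$. This gives the first bound, and it gives the second when $N$ exceeds a constant $N_0$. If $N\le N_0$, then at each time, given the past, all particles select the reference as their parent with probability at least $c$. If this happens at time $j$ then $\kappa\ge j-1$. The second bound follows in this case too.

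(c) Use Theorem \ref{thm:kernel} for the $N$ branching times $k-N<j\le k$, for which $\Lambda_j\le\Lambda_k+C$. Discard the pairs with $D_j(x)$ or $D_j(x')$ larger than $\sqrt{n/N}$. By Chebyshev's inequality they have mass $O(1/N)$ under $\pi(dx)\pi(dx'\mid x_{0:j})$. Under the same measure, the mean of $\{F(x')-F(x)\}^2$ is $2\E\Var(F\mid X_{0:j})\ge2\E\Var(F\mid X_{0:k})$. Summing over $j$ gives the claim.
\end{proof}

\section{Large-sample limit}\label{sec:limit}

In the limit, the path step retains a random initial piece of the score process and resamples the remainder.

\begin{algorithm}[Limiting sampler with parameter $\lambda\ge0$]\label{alg:limit}
Start from $(\sU^{(0)},\sB^{(0)})$ with law \eqref{eq:stat}. For $l\ge0$:
\begin{itemize}
\item Path step: draw a new Brownian motion $W$ with covariance matrix $K$, and independently draw $\tau\in[0,1]$ with $\PP(\tau\le s)=e^{-\lambda(1-s)}$. Set
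\[
\sB^{(l+1)}(s)=\sB^{(l)}(s\wedge\tau)+(s-\tau)_+K\sU^{(l)}+W(s)-W(s\wedge\tau).
\]
\item Parameter step: draw $\sU^{(l+1)}\sim\mathcal N(J^{-1}\sB^{(l+1)}(1),J^{-1})$.
\end{itemize}
\end{algorithm}

Let $(U^{(l)},B_n^{(l)})$ be the value of $(U,B_n)$ at iteration $l$ of PG.

\begin{theorem}\label{thm:limit}
Suppose $vn/N\to\lambda\in[0,\infty)$. The finite-dimensional distributions of $(U^{(l)},B_n^{(l)}(s))_{l\ge0,\,s\in[0,1]}$ converge to those of Algorithm \ref{alg:limit}. If $m=m_n\to\infty$, the fraction of the first $m$ iterations which renew the path converges in probability to $e^{-\lambda}$.
\end{theorem}

\begin{proof}
For $a\in\mathbb R^d$ and a step function $\phi$, let
\[
e_{a,\phi}(u,B)=\exp\Big(ia\cdot u+i\int_0^1\phi\cdot dB\Big).
\]
The operators of the limiting parameter step and path step map $e_{a,\phi}$ respectively to
\begin{equation}\label{eq:chars}
e^{-a^\top J^{-1}a/2}\,e_{0,\phi+J^{-1}a}\qquad\text{and}\qquad\int\psi_s\,\PP(\tau\in ds),
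\end{equation}
where
\[
\psi_s=\exp\Big(-\frac12\int_s^1\phi^\top K\phi\Big)\,e_{a+K\int_s^1\phi,\ \phi1_{(0,s]}}.
\]
We claim that the two steps of PG act on $e_{a,\phi}(U,B_n)$ in the same way, up to errors which vanish in $L^1(\Pi)$. For the parameter step this is Lemma \ref{lem:gauss}(c) with $k=n$.

For the path step, Corollary \ref{cor:kernel}(a), Lemma \ref{lem:gauss}(b) and tightness of $U$ show that the conditional expectation given $(\theta,X)$ is
\begin{equation}\label{eq:riemann}
p_{-1}\,\psi_0(U,B_n)+\sum_{k=0}^np_k(X)\,\psi_{k/n}(U,B_n)
\end{equation}
up to such an error. Since $\theta\to\theta_*$ in probability, Lemma \ref{lem:erg} gives $p_{-1}\to e^{-\lambda}=\PP(\tau=0)$ in probability. For fixed $s<t$, the sum $\sum_{sn<k\le tn}p_k(X)$ has variance $O(n/N^2)$ given $\theta$. Its conditional mean is
\[
\sum_{sn<k\le tn}\frac{v_k}Ne^{-\Lambda_k}=e^{-\Lambda_{\lfloor tn\rfloor}}-e^{-\Lambda_{\lfloor sn\rfloor}}+O(n/N^2).
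\]
So this bounded sum converges in $L^1$ to $\PP(s<\tau\le t)$.

Moreover $p_k\le C/n$ for $k\ge0$, and by Lemma \ref{lem:gauss}(a),
\[
\E|\psi_t(U,B_n)-\psi_s(U,B_n)|\le C(|t-s|+1/n)^{1/2}.
\]
Divide $(0,1]$ into $p$ equal intervals, and on each replace $\psi_s$ by its value at the left endpoint. Both in \eqref{eq:riemann} and in the integral in \eqref{eq:chars} this causes an $L^1$ error $O((1/p+1/n)^{1/2})$. Letting $n\to\infty$ and then $p\to\infty$ proves the claim.

Now count path steps and parameter steps separately. The state after each step has law $\Pi$. Consider the expectation of a product of functions $e_{a,\phi}$ evaluated after steps $0,\dots,j$. Condition on the first $j-1$ steps. By the claim, the expectation is, up to $o(1)$, an integral of expectations of the same type over steps $0,\dots,j-1$. The integrating measure is finite and does not depend on $n$. The limiting sampler satisfies the same identity exactly. Induction from \eqref{eq:stat}, with dominated convergence, proves convergence of all joint characteristic functions.

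Finally, $\PP(\kappa=-1\mid\theta,X)\to e^{-\lambda}$ in $L^1$ by Corollary \ref{cor:kernel}(a). The renewal indicators minus their conditional probabilities are bounded martingale differences, which gives the last assertion.
\end{proof}

\section{Central limit theorem}\label{sec:clt}

Theorem \ref{thm:limit} concerns a fixed number of iterations. To study long runs we need a bound on correlations at all lags. We obtain it from a weak Poincar\'e inequality, in the sense of \cite{RW}, whose remainder accounts for parameters far from $\theta_*$. Let $S$ be the transition operator of $(\theta^{(l)},X^{(l)})$.

\begin{lemma}\label{lem:decay}
If $n/N$ is bounded then, for large $n$, all bounded $F(\theta,x)$ and all $l\ge0$,
\[
\Var(S^lF)\le Ce^{-cl}\Var F+e^{-cn}\|F\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
First let $F$ depend only on $x$. By \eqref{eq:deriv} and Lemma \ref{lem:mix}(b),
\[
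|\nabla\pi^\theta(F)|^2\le Cn\Var_{\pi^\theta}F.
\]
A probability density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\ge b>0$, satisfies $\Var\varphi\le b^{-1}\E|\nabla\varphi|^2$ \cite{BL}. Multiplying the density by a function between two positive constants changes this inequality by a constant factor. So by Lemma \ref{lem:gauss}(a), the posterior conditioned on $V$ satisfies it with constant $C/n$. Since $\Pi(\theta\notin V)\le e^{-cn}$,
\[
\Var F=\E\Var(F\mid\theta)+\Var\pi^\theta(F)\le C\,\E\Var(F\mid\theta)+4e^{-cn}\|F\|_\infty^2 .
\]

By Corollary \ref{cor:kernel}(a), $P^\theta$ is a mixture of $\pi^\theta$, with weight $c$, and another $\pi^\theta$-invariant kernel. Hence $\Var_{\pi^\theta}(P^\theta F)\le(1-c)\Var_{\pi^\theta}F$, and
\begin{equation}\label{eq:onestep}
\Var(TF)\le\Var_\Pi(P^\theta F)\le\Var F-c\,\E\Var(F\mid\theta).
\end{equation}
The last two displays give $\Var(TF)\le(1-c)\Var F+Ce^{-cn}\|F\|_\infty^2$. This can be iterated, because $T$ does not increase the supremum norm. For general $F$ and $l\ge1$, use $S^lF=P^\theta T^{l-1}\E(F\mid X)$.
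\end{proof}

Write $\bar f_m=m^{-1}\sum_{l=0}^{m-1}f(U^{(l)})$, and write $\bar U_m$ when $f$ is the identity.

\begin{theorem}\label{thm:clt}
Suppose $vn/N\to\lambda\in[0,\infty)$, and let $m=m_n\to\infty$ with $\log m=o(n)$. For every continuous $f:\mathbb R^d\to\mathbb R$ of polynomial growth,
\[
\sqrt m\,\{\bar f_m-\Pi(f(U))\}\overset{d}{\to}\mathcal N(0,\sigma_\lambda^2(f)),\qquad m\Var\bar f_m\to\sigma_\lambda^2(f),
\]
where
\[
\sigma_\lambda^2(f)=\Var f(\sU^{(0)})+2\sum_{l\ge1}\Cov\big(f(\sU^{(0)}),f(\sU^{(l)})\big)<\infty.
\]
For $f(u)=a\cdot u$ we have $\sigma^2_\lambda(f)=a^\top\Sigma(\lambda)a$, with
\begin{equation}\label{eq:main}
\Sigma(\lambda)=I^{-1}+2\,\frac{e^\lambda-1}{\lambda}\,I^{-1}KI^{-1}.
\end{equation}
The fraction is read as $1$ when $\lambda=0$.
\end{theorem}

\begin{proof}
Let $F=f(U)-\Pi(f(U))$. Its moments are bounded in $n$, and $\|F\|_\infty$ grows at most polynomially because $\Theta$ is compact. Lemma \ref{lem:decay} therefore gives $\|S^jF\|_2\le Ce^{-cj}$ for $j\le n$. Interpolation with $\|S^jF\|_8\le C$ gives a bound of the same form in $L^4$. So $\hat F=\sum_{j=0}^{n-1}S^jF$ is bounded in $L^4$.

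Write $\zeta_l=(\theta^{(l)},X^{(l)})$. Since $F=\hat F-S\hat F+S^nF$,
\[
\sum_{l<m}F(\zeta_l)=\sum_{l<m}\{\hat F(\zeta_{l+1})-S\hat F(\zeta_l)\}+\hat F(\zeta_0)-\hat F(\zeta_m)+\sum_{l<m}S^nF(\zeta_l).
\]
The terms after the first sum have $L^2$ norm $O(1+me^{-cn})=O(1)$. The first sum is a martingale whose increments have bounded fourth moments. Their conditional variances are $\Gamma(\zeta_l)$, where $\Gamma=S(\hat F^2)-(S\hat F)^2$. Now
\[
\Pi(\Gamma)=\langle F-S^nF,\,2\hat F-F+S^nF\rangle=\|F\|_2^2+2\sum_{j=1}^{n-1}\langle F,S^jF\rangle+o(1).
\]
Each term converges by Theorem \ref{thm:limit} and uniform integrability, and the terms are dominated by $Ce^{-cj}$. Hence $\Pi(\Gamma)\to\sigma_\lambda^2(f)$, which proves convergence of the variance.

The function $\Gamma$ is bounded in $L^2$ and has polynomial supremum norm. By Lemma \ref{lem:decay}, $m^{-1}\sum_{l<m}\Gamma(\zeta_l)-\Pi(\Gamma)\to0$ in $L^2$. The fourth moment bound gives the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem with a constant limiting variance \cite[Chapter 3]{HH}, which proves asymptotic normality.

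It remains to prove \eqref{eq:main}. Let $C_l=\E[\sU^{(l)}(\sU^{(0)})^\top]$, so that $C_0=I^{-1}$. The bounds above, applied to the coordinates of $U$, show that $C_l$ decays geometrically. Put $w(s)=e^{-\lambda(1-s)}$. Algorithm \ref{alg:limit} gives by induction $\E[\sB^{(l)}(s)(\sU^{(0)})^\top]=\int_0^sA_l(t)\,dt$, where
\[
A_0=KC_0,\qquad A_{l+1}=(1-w)A_l+wKC_l,\qquad JC_{l+1}=\int_0^1A_{l+1}(t)\,dt .
\]
Since $w\ge e^{-\lambda}$, the $A_l$ decay geometrically too. Let $\bar C=\sum_{l\ge1}C_l$ and $\bar A=\sum_{l\ge1}A_l$. Summing the recursion for $A_l$ yields
\[
\bar A=(1-w)(\bar A+KC_0)+wK(C_0+\bar C),
\]
that is, $\bar A=w^{-1}KC_0+K\bar C$. Integration over $[0,1]$ gives
\[
J\bar C=\frac{e^\lambda-1}\lambda KI^{-1}+K\bar C .
\]
As $J-K=I$, we conclude that $C_0+2\bar C=\Sigma(\lambda)$.
\end{proof}

\begin{remark}
The condition $\log m=o(n)$ lets us ignore secondary modes of the posterior. Suppose in addition that the ideal Gibbs sampler has a spectral gap $\gamma_n=e^{-o(n)}$, that is, $\E\Var(F\mid\theta)\ge\gamma_n\Var F$ for all $F(x)$. Then the ordinary asymptotic variance $\lim_{m\to\infty}m\Var\bar f_m$ also converges to $\sigma_\lambda^2(f)$. Indeed, Lemma \ref{lem:decay} controls the lags up to $n/\gamma_n^2$. By \eqref{eq:onestep}, the larger lags contribute $O(\gamma_n^{-1}e^{-cn/\gamma_n})$.
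\end{remark}

\section{Optimal number of particles}\label{sec:opt}

Suppose that we want the posterior mean of $a\cdot\theta$, with $a\ne0$. Define
\[
r=\frac{a^\top I^{-1}KI^{-1}a}{a^\top I^{-1}a},\qquad
\mathcal C_r(\lambda)=\frac1\lambda+2r\,\frac{e^\lambda-1}{\lambda^2}.
\]
Thus $\mathcal C_r(\lambda)$ is the limiting integrated autocorrelation time multiplied by $1/\lambda$, which is proportional to $N$. Assume $r>0$. The series expansion of $\mathcal C_r$ shows that it is strictly convex on $(0,\infty)$ and diverges at both ends. Its minimizer $\lambda_r$ is the unique solution of
\begin{equation}\label{eq:root}
e^\lambda-2\,\frac{e^\lambda-1}\lambda=\frac1{2r}.
\end{equation}

\begin{theorem}\label{thm:opt}
Let $b_n\to\infty$ with $\log b_n=o(n)$. Take any sequence $2\le N_n\le nb_n$, and run PG for $m=\lfloor nb_n/N_n\rfloor$ iterations, so that the budget is about $n^2b_n$ particle moves. Then
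\[
\liminf_{n\to\infty}\,b_n\Var(a\cdot\bar U_m)\ \ge\ v\,(a^\top I^{-1}a)\,\mathcal C_r(\lambda_r).
\]
Moreover, $b_n\Var(a\cdot\bar U_m)$ converges to the right-hand side if and only if $vn/N_n\to\lambda_r$.
\end{theorem}

\begin{proof}
By passing to subsequences, assume $vn/N\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$ then $m\sim b_n\lambda/v$, and Theorem \ref{thm:clt} gives the limit $v(a^\top I^{-1}a)\mathcal C_r(\lambda)$. It suffices to show that the limit is infinite in the other two cases.

Let $F=\E(a\cdot U\mid X)-\E(a\cdot U)$. The pair $(\theta^{(0)},X^{(1)})$ has law $\Pi$, and given $X^{(1)}$ the future is independent of $\theta^{(0)}$. So for $l\ge0$,
\[
\Cov(a\cdot U^{(0)},a\cdot U^{(l+1)})=\langle F,T^lF\rangle\ge0 .
\]
Hence $b_n\Var(a\cdot\bar U_m)\ge(N/n)\Var(a\cdot U)$, which diverges if $\lambda=0$.

Let $\lambda=\infty$, and put $F'=\E(F\mid X_{0:\lfloor n/2\rfloor})$. By Lemma \ref{lem:gauss}, \eqref{eq:centre} and uniform integrability,
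\[
\langle F,F'\rangle=\|F'\|_2^2\to a^\top(I^{-1}-I_{1/2}^{-1})a.
\]
This limit is positive because $r>0$, as is seen by diagonalizing $I^{-1/2}KI^{-1/2}$. An iteration with $\kappa>n/2$ leaves $F'$ unchanged. By Corollary \ref{cor:kernel}(b) and H\"older's inequality,
\[
\|T^lF'-F'\|_2\le2\|F'\|_4\,(Cle^{-cn/N})^{1/4}.
\]
This tends to $0$ uniformly in $l\le e^{cn/(2N)}$. For such $l$, the Cauchy--Schwarz inequality for the positive operator $T^l$ shows that
\[
\langle F,T^lF\rangle\ge\frac{\langle F,T^lF'\rangle^2}{\|F'\|_2^2}
\]
is bounded away from zero. Thus $m\Var(a\cdot\bar U_m)\ge c\min(m,e^{cn/N})$ with a new constant $c$, and
\[
b_n\Var(a\cdot\bar U_m)\ge c\min\Big(b_n,\frac Nn\,e^{cn/N}\Big)\to\infty. \qedhere
\]
\end{proof}

The rule can be applied without knowing $v$, since $e^{-\lambda}$ is the observed renewal fraction by Theorem \ref{thm:limit}. If $\nu$ has no atoms, this is the fraction of iterations in which $x_0$ changes. The left-hand side of \eqref{eq:root} is increasing in $\lambda$, so the optimal fraction increases with $r$. Solving numerically gives the following values.
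\[
\begin{array}{c|cccc}
r&1&4&9&\infty\\\hline
\lambda_r&1.82&1.66&1.62&1.59\\
e^{-\lambda_r}&0.161&0.190&0.197&0.203
\end{array}
\]

A precise value of $r$ is not needed either. For $\lambda\ge\lambda_\infty$ the ratio $\mathcal C_r(\lambda_\infty)/\mathcal C_r(\lambda)$ is nonincreasing in $r$, because $\lambda_\infty$ minimizes $(e^\lambda-1)/\lambda^2$. Hence for $r\ge1$,
\[
\frac{\mathcal C_r(\lambda_\infty)}{\mathcal C_r(\lambda_r)}\le\frac{\mathcal C_1(\lambda_\infty)}{\mathcal C_1(\lambda_1)}<1.012 .
\]
The choice $\lambda_\infty$ corresponds to $N\approx0.63\,vn$.

\section{Sublinear numbers of particles}\label{sec:few}

Theorem \ref{thm:opt} shows that $N=o(n)$ is inefficient. We now describe the output of such a run. A final part of the path reaches equilibrium together with the parameter, while the initial part never moves and acts as additional data.

\begin{theorem}\label{thm:few}
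Suppose $N\to\infty$, $n/N\to\infty$, $m\to\infty$ and
\[
\frac{N\log m}{vn}\to\alpha\in[0,\infty).
\]
Put $s=(1-\alpha)_+$. For every continuous $f$ of polynomial growth,
\[
\bar f_m-\int f\,d\mathcal N\big(I_s^{-1}B_n^{(0)}(s),\,I_s^{-1}\big)\to0\quad\text{in probability.}
\]
In particular, the sample covariance matrix of $U^{(0)},\dots,U^{(m-1)}$ converges in probability to $(I+sK)^{-1}$, and $\bar U_m$ converges in distribution to $\mathcal N(0,I^{-1}-(I+sK)^{-1})$.
\end{theorem}

\begin{proof}
By truncation, using stationarity, the moment bounds for $U$ and tightness of $B_n(s)$, we may assume $|f|\le1/2$. Define $f_t=\E(f(U)\mid X_{0:\lfloor tn\rfloor})$ for $t>0$, and $f_0=\E f(U)$. By Lemma \ref{lem:gauss}(c),
\[
f_t-\int f\,d\mathcal N(I_t^{-1}B_n(t),I_t^{-1})\to0\quad\text{in }L^2.
\]
So we must show that $\bar f_m-f_s(X^{(0)})\to0$.

Choose $s'\in(0,s)$, or $s'=0$ if $s=0$. Choose $s''\in(s,1)$, or $s''=1$ if $s=1$. By \eqref{eq:centre}, $\|f_t\|_2^2$ converges to a continuous function of $t$. As $f_t$ is a martingale in $t$, the limits of $\|f_{s''}-f_{s'}\|_2$ and $\|f_s-f_{s'}\|_2$ are arbitrarily small when $s'$ and $s''$ are close to $s$. Decompose
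\[
f(U)=\{f(U)-f_1\}+\{f_1-f_{s''}\}+\{f_{s''}-f_{s'}\}+f_{s'} .
\]
Along the chain the first term gives bounded martingale differences, so its average tends to $0$. The average of the third term has norm at most $\|f_{s''}-f_{s'}\|_2$. It remains to show that the fourth term stays at its initial value and that the second averages to zero.

\emph{The initial part of the path.} If $s'=0$ then $f_{s'}$ is constant. Otherwise $1-s'>\alpha$. Choose $\varepsilon>0$ with $(1-s')(v-\varepsilon)>\alpha v$, and then $\delta>0$ so that $v(\theta)\ge v-\varepsilon$ for $|\theta-\theta_*|\le\delta$. By Corollary \ref{cor:kernel}(b) and Lemmas \ref{lem:erg} and \ref{lem:gauss}(a), the probability that one of the $m$ iterations has $\kappa\le s'n$ is at most
\[
me^{-c_\delta n}+Cm\exp\Big\{-\big((1-s')(v-\varepsilon)+o(1)\big)\frac nN\Big\}\to0 .
\]
So, with probability tending to one, $f_{s'}$ does not change during the run.

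\emph{The final part of the path.} If $s''=1$ the second term vanishes. Otherwise $1-s''<\alpha$. Put $k=\lfloor s''n\rfloor$ and
\[
\mathcal E(F)=\langle F,F-TF\rangle=\tfrac12\E\{F(X^{(1)})-F(X^{(0)})\}^2.
\]
On a sufficiently small fixed ball around $\theta_*$, the exponential factor in Corollary \ref{cor:kernel}(c) is $o(m)$. Integrating over $\theta$ gives, uniformly over functions $F(x)$ with $|F|\le1$,
\begin{equation}\label{eq:suffix}
\E\Var(F\mid\theta,X_{0:k})\le o(m)\,\mathcal E(F)+o(1).
\end{equation}

We next remove the conditioning on $\theta$. Let $\tilde F(u)=\pi^\theta(F\mid X_{0:k})$ with $\theta=\hat\theta+u/\sqrt n$. By \eqref{eq:deriv}, $|\nabla_u\tilde F|^2\le C\Var(F\mid\theta,X_{0:k})$. Fix $\varepsilon>0$. By Lemma \ref{lem:gauss}(c) there are a ball and a constant $C_\varepsilon$ with the following property. For large $n$, with probability at least $1-\varepsilon$, the density of $U$ given $X_{0:k}$ lies in $[C_\varepsilon^{-1},C_\varepsilon]$ on the ball and has mass at most $\varepsilon$ outside it. Apply the Poincar\'e inequality for Lebesgue measure on the ball to $\tilde F$. The law of total variance then gives
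\begin{equation}\label{eq:condP}
\E\Var(F\mid X_{0:k})\le C'_\varepsilon\,\E\Var(F\mid\theta,X_{0:k})+5\varepsilon .
\end{equation}

Now take $F=f_1-f_{s''}$, which satisfies $|F|\le1$ and $\E(F\mid X_{0:k})=0$. The spectrum of $T$ lies in $[0,1]$, so $\mathcal E(T^lF)\le\sup_{0\le z\le1}z^{2l}(1-z)\le1/l$. By \eqref{eq:suffix} and \eqref{eq:condP}, applied to $T^lF$,
\[
\langle F,T^lF\rangle^2\le\E\Var(T^lF\mid X_{0:k})\le C'_\varepsilon\Big(\frac{o(m)}l+o(1)\Big)+5\varepsilon .
\]
Since $\varepsilon$ is arbitrary, $\langle F,T^lF\rangle\to0$ uniformly in $l\ge\delta m$, for each $\delta>0$. The average of $F$ along the run therefore tends to $0$ in $L^2$. Letting $s',s''\to s$ proves the first assertion. The others follow by taking $f$ linear and quadratic and using \eqref{eq:centre}.
\end{proof}

For example, let $N\to\infty$ with $N=o(n/\log n)$. Every run of diverging polynomial length then has $\alpha=0$. It reports the covariance $J^{-1}$ which would be correct if the hidden states had been observed. This happens although the chain is started in equilibrium.

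\section{Discussion}\label{sec:disc}

The stability results of \cite{ALV,LDM,KS} show that linearly many particles suffice. Theorem \ref{thm:opt} shows that linear growth is optimal for parameter estimation and gives the constant. The proposals affect the limit only through $v$. This quantifies the benefit of improving them, a direction suggested in \cite{KS}: within our assumptions, the optimized cost is proportional to $v$. Since $v\ge1$, no such choice of proposals gains more than a factor $v$.

Formula \eqref{eq:main} can be written as $\Sigma(\lambda)=H\Sigma(0)-(H-1)I^{-1}$ with $H=(e^\lambda-1)/\lambda$. The upper bound of \cite{ALV} has this form, with the inverse of a minorization constant in place of $H$. The exact factor is smaller than the mean waiting time $e^\lambda$ for a renewal. The reason is that the information about $\theta$ is spread evenly over the path, so that $H$ averages the waiting times $e^{\lambda(1-s)}$ over all positions $s$. Minimizing the cost per renewal, $e^\lambda/\lambda$, gives the fraction $e^{-1}$ which appears in \cite{YCS}. For parameter estimation with $r\ge1$ that choice costs between $11\%$ and $21\%$ more than the optimum. A renewal fraction of $0.9$ costs more than six times the optimum.

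The proof of Theorem \ref{thm:opt} also shows that the lag-one autocorrelation of the parameter does not depend on $N$. Its mean squared jump therefore cannot be used to choose $N$, or to detect the failure described in Theorem \ref{thm:few}. The renewal fraction can be used for both.

Our results concern the original PG sampler, with multinomial resampling, an exact parameter update and a stationary start. Assumption (A1) is stronger than the mixing assumption of \cite{KS} and excludes, for instance, linear Gaussian models. Extending Theorem \ref{thm:kernel} to such models would require control of unbounded functions $h_k$. With backward sampling, cSMC remains stable for a fixed, sufficiently large $N$ \cite{KLSV}, so its tuning problem has a different scaling and is not covered here.

\end{document}
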